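# On Cut Generation for Stochastic Programs with Endogenous Uncertainty: A Short Proof of the Flach–Poggi Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flach and Poggi de Aragão bounded the number of iterations of a cut generation algorithm for a network reinforcement problem with decision-dependent probabilities. We give a short proof of their bound under the conditions its statement requires: a feasible problem, non-negative second-stage costs, and survival probabilities in (0,1), at least one of which responds to investment. The proof rests on two facts: (i) the algorithm stops as soon as it repeats an investment plan, and (ii) there are no more plans than network configurations. A separate count extends the bound to any sample of two or more scenarios.

**Keywords.** Stochastic programming; Endogenous uncertainty; Cut generation; Outer approximation; Iteration bounds.

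**Resumo.** Flach e Poggi de Aragão limitaram o número de iterações de um algoritmo de geração de cortes para um problema de reforço de redes. Damos uma prova curta desse limite, supondo um problema viável, custos de segundo estágio não negativos e probabilidades de sobrevivência em (0,1), ao menos uma delas alterada pelo investimento. A prova usa dois fatos: (i) o algoritmo termina ao repetir um plano de investimento e (ii) não há mais planos do que configurações da rede. Outra contagem estende o limite a amostras com dois ou mais cenários.

**Palavras-chave.** Otimização estocástica; Incertezas endógenas; Geração de cortes.

## 1 INTRODUCTION

### 1.1 Decision-dependent probabilities

Reinforcing a bridge makes it more likely to survive an earthquake. A planner who selects links of a network for reinforcement therefore also selects the distribution of the damage. When links fail independently, the probability of a scenario is a polynomial of high degree in the binary investment variables.

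Flach and Poggi de Aragão (2010) [4] wrote this polynomial as the exponential of an affine function, and replaced the exponential by tangents generated on demand. Their main theoretical result, Proposition 3 of [4], bounds the number of iterations needed to bring the relative error of the second-stage cost down to a tolerance $\varepsilon$. That result is the subject of this note.

### 1.2 Motivation and related bibliography

The reinforcement problem was posed by Viswanath, Peeta and Salman (2004) [11]. Medal and Affar (2024) [9] review later solution methods for models of this kind. Two groups of earlier convergence arguments are relevant here.

The first group is geometric. A cut is accurate near the point where it was generated, so unsuccessful iterates must stay apart. This reasoning goes back to Kelley (1960) [6], and Lan (2019) [7] gives a quantitative version for dual dynamic programming. The proof in [4], which is the only proof of the bound known to us, belongs to this group. For each scenario it follows the length of the region where the approximation is still poor.

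The second group is combinatorial. Outer approximation, due to Duran and Grossmann (1986) [3] and Fletcher and Leyffer (1994) [5], terminates because it cannot revisit an integer assignment and then continue. Lubin et al. (2016) [8, Lemma 1] state this principle in general form, and Tamm and Kronqvist (2026) [10] examine its hypotheses. Section 4.4 of [4] also uses enumeration, of all possible cuts, to obtain the bound $|S|\cdot 2^{|E|}$ for a second algorithm, where $S$ and $E$ are the sets of scenarios and edges.

We borrow the no-repetition principle from the second group. Our observation is that it already yields the tolerance-dependent bound of [4].

### 1.3 Objective and contributions

We assume a feasible problem, non-negative second-stage costs, and survival probabilities in $(0,1)$, at least one of which is changed by investment. The contributions are:

1) **A short proof of the iteration bound** of [4], with the same constant and with the final iteration included in the count (Proposition 2). As in [4], the scenarios are all the network configurations.

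2) **A version for sampled scenarios** (Proposition 3), which gives the same bound for two or more scenarios and a smaller one for three or more. It is not needed for the first contribution.

No result from the literature is used in the proofs.

### 1.4 Outline

Chapter 2 states the model and the assumptions. Chapter 3 describes the algorithm and proves the bound, Chapter 4 treats sampled scenarios, and Chapter 5 concludes.

## 2 HUMANITARIAN LOGISTICS PROBLEM

### 2.1 Mathematical formulation

Let $E$ be the finite edge set of a network. Edge $e$ survives with probability $q_e^I$ if it is reinforced and $q_e^C$ otherwise, independently of the other edges. A scenario specifies which edges survive, so the set $S$ of scenarios has $2^{|E|}$ elements. The routing problem of a given scenario does not involve the investments, and enters the model only through its optimal value:

$$(\boldsymbol P)\qquad \min_{x\in X}\quad \sum_{e\in E} r_e x_e+\sum_{s\in S} g_s\prod_{e\in E}\big(p^C_{es}+(p^I_{es}-p^C_{es})\,x_e\big) \tag{2.1}$$

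where:

| Symbol | Meaning |
|---|---|
| $X$ | set of investment plans $x\in\{0,1\}^E$ with $Ax\le b$ |
| $r_e$ | cost of reinforcing edge $e$ |
| $g_s$ | optimal second-stage cost in scenario $s$ |
| $p^C_{es}$ | $q^C_e$ if $e$ survives in $s$, and $1-q^C_e$ otherwise |
| $p^I_{es}$ | $q^I_e$ if $e$ survives in $s$, and $1-q^I_e$ otherwise |

We make three assumptions:

- **(A1)** $X\ne\emptyset$, and $0\le g_s<\infty$ for every $s$.
- **(A2)** $0<q_e^C,q_e^I<1$ for every $e$.
- **(A3)** $q_e^I\neq q_e^C$ for at least one $e$.

These do not narrow the result of [4]. Non-negativity of $g_s$ is assumed in its Section 3.1. The rest of (A1), together with (A2), is needed for the algorithm to be defined. If (A3) fails, the uncertainty is exogenous and the bound equals zero, so it cannot hold. That case is settled after Proposition 2.

### 2.2 Reformulation

For binary $x$, the probability of scenario $s$ equals $\exp(w_s(x))$, where

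$$w_s(x)=\sum_{e\in E}\big((1-x_e)\ln p^C_{es}+x_e\ln p^I_{es}\big). \tag{2.2}$$

Let $\lambda_e^s$ and $\mu_e^s$ be the smaller and the larger of $p^C_{es}$ and $p^I_{es}$. All values of $w_s$ on $X$ lie in the interval $I_s=[\ln\prod_e\lambda_e^s,\ \ln\prod_e\mu_e^s]$, whose length is

$$L_s=\ln\prod_{e\in E}\mu_e^s-\ln\prod_{e\in E}\lambda_e^s=\sum_{e\in E}\big|\ln p^I_{es}-\ln p^C_{es}\big|. \tag{2.3}$$

Replacing the exponential by its tangents at a finite set $K\subset\mathbb R$ gives the mixed-integer linear program of [4]:

$$(\boldsymbol{P_2})\qquad \min_{x\in X,\ \hat p\ge 0}\quad \sum_{e\in E} r_e x_e+\sum_{s\in S} g_s\hat p_s \tag{2.4}$$

$$\text{subject to:}\quad \hat p_s\ge \exp(u)\,\big(1+w_s(x)-u\big)\qquad \forall s\in S,\ \forall u\in K. \tag{2.5}$$

By (A1), this problem has an optimal solution.

## 3 CUT GENERATION ALGORITHM

### 3.1 Statement of the algorithm

Fix $\varepsilon>0$. Algorithm ALG1 of [4] starts with $K=\emptyset$ and performs the following steps for $i=1,2,\dots$

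1. Find an optimal solution $(x^i,\hat p^i)$ of $P_2$, and put $w_s^i=w_s(x^i)$.
2. Set $LB=\sum_s g_s\hat p^i_s$ and $UB=\sum_s g_s\exp(w^i_s)$.
3. If $|UB-LB|\le\varepsilon\, UB$, stop and return $x^i$.
4. Add $w^i_s$ to $K$ for every $s\in S$.

Here $UB$ is the true expected second-stage cost of $x^i$ and $LB$ is its approximation. The plan returned therefore has relative second-stage error at most $\varepsilon$. We have cleared the denominator in step 3 so that the test also makes sense when $UB=0$. Let $T$ be the number of iterations, including the one at which the algorithm stops.

### 3.2 Solution properties

The function that measures the relative error of a tangent in [4] has the expansion

$$\varphi(t)=1-\exp(t)+t\exp(t)=\sum_{k\ge2}\frac{k-1}{k!}\,t^k. \tag{3.1}$$

The coefficients are positive. Hence $\varphi(t)=\varepsilon$ has a unique positive root $\eta^+$, and $\varphi(t)\le\varphi(\eta^+)=\varepsilon$ whenever $|t|\le\eta^+$.

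**Proposition 1.** Assume (A1) and (A2). If for each $s\in S$ there is an iteration $j<i$ with $|w_s^j-w_s^i|\le\eta^+$, then ALG1 stops at iteration $i$.

**Proof.** For each $s$, constraint (2.5) with $u=w_s^j$ gives

$$\hat p_s^i\ \ge\ \exp(w_s^j)\,(1+w_s^i-w_s^j)\ =\ \exp(w_s^i)\,\big(1-\varphi(w_s^j-w_s^i)\big)\ \ge\ (1-\varepsilon)\exp(w_s^i). \tag{3.2}$$

Multiplying by $g_s\geq 0$ and summing, we get $LB\ge(1-\varepsilon)\,UB$. The exponential lies above its tangents, so $x=x^i$ with $\hat p_s=\exp(w_s^i)$ is feasible for $P_2$. Optimality then gives $LB\le UB$, and the test in step 3 is passed. ■

### 3.3 Convergence analysis

We can now prove the main result of [4].

**Proposition 2** (Proposition 3 of [4])**.** Assume (A1)–(A3). Applied to problem $P$, algorithm ALG1 returns a plan with relative second-stage error at most $\varepsilon$ after at most

$$B=\sum_{s\in S}\left\lceil\frac{\ln\prod_{e\in E}\mu_e^s-\ln\prod_{e\in E}\lambda_e^s}{\eta^+}\right\rceil=\sum_{s\in S}\left\lceil \frac{L_s}{\eta^+}\right\rceil \tag{3.3}$$

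iterations.

**Proof.** By (A3) and (2.3), every $L_s$ is positive, so each term of $B$ is at least 1.

If $L_s\le\eta^+$ for all $s$, Proposition 1 stops the algorithm by its second iteration. Thus $T\le2\le|S|\le B$.

Otherwise some term of $B$ is at least 2, so $B\ge|S|+1$. Proposition 1 stops the algorithm as soon as a plan is repeated. Thus

$$T\ \le\ |X|+1\ \le\ 2^{|E|}+1\ =\ |S|+1\ \le\ B. \tag{3.4}$$

■

If (A3) fails, every $L_s$ is zero and Proposition 1 gives $T\le2$.

### 3.4 Comparison with the original argument

The proof in [4] proceeds as follows:

a) It bounds a ratio of sums to find a badly approximated scenario.

b) It describes the interval on which a tangent is accurate through the two roots $\eta^-<0<\eta^+$ of $\varphi=\varepsilon$.

c) It invokes the inequality $|\eta^+|<|\eta^-|$, whose verification is omitted.

d) It argues that each unsuccessful iteration shortens the badly approximated part of some $I_s$ by at least $\eta^+$, and counts how often this can happen in each scenario.

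Step (a) survives here as the summation of (3.2). Steps (b) and (c) are replaced by the positivity of the coefficients in (3.1), so the negative root never appears. Step (d), the core of the original proof, is no longer needed: (3.4) requires no information about where the cuts fall or which scenario is badly approximated.

The count in (d) also covers only the iterations that fail the stopping test, whereas Proposition 2 covers all of them.

## 4 SAMPLED SCENARIOS

Chapter 5 of [4] runs the same algorithm on a sample of scenarios. There $S$ is a finite list, possibly with repetitions, and $g_s$ is replaced by the non-negative weight $g_s/(|S|\prod_e p^C_{es})$. No separate iteration bound is stated in [4] for this setting.

The identity $|S|=2^{|E|}$ is now lost, but Proposition 1 did not use it. We apply that proposition to subintervals, which is a discrete form of step (d) above. We also use the fact that the first iteration serves all scenarios at once, as in the analysis of multicut L-shaped methods by Birge and Louveaux (1988) [2] and Biel and Johansson (2019) [1].

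**Proposition 3.** Assume (A1)–(A3), let $S$ be any non-empty finite list of scenarios, and define $B$ by (3.3). Then

$$T\le B-|S|+2. \tag{4.1}$$

In particular, at most $B$ iterations fail the stopping test, and $T\le B$ whenever $|S|\ge2$.

**Proof.** As before, $T\le |X|+1$ is finite and $B\ge|S|$, so we may assume $T\ge2$. Partition each $I_s$ into $\lceil L_s/\eta^+\rceil$ intervals of length at most $\eta^+$, called the cells of $s$. Counting the cells of different members of $S$ separately, there are $B$ cells. Say that iteration $i$ visits, for each $s$, the cell of $s$ that contains $w_s^i$.

The first iteration visits $|S|$ cells. Each of the iterations $2,\dots,T-1$ visits a new cell, since otherwise Proposition 1 would stop the algorithm there. Hence $|S|+(T-2)\le B$. ■

The condition $|S|\ge2$ cannot be dropped from the last assertion. Take a single scenario with $g_s>0$, $\varepsilon<1$ and $0<L_s\le\eta^+$. Then $B=1$, but the first iteration has $LB=0<UB$, so $T=2$.

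## 5 CONCLUSIONS

Under (A1)–(A3), the iteration bound of Flach and Poggi de Aragão reduces to a dichotomy. Either one round of cuts suffices, or the bound exceeds the number of investment plans, none of which can be repeated without stopping the algorithm. With full scenario enumeration, the bound therefore improves on the standard estimate $|X|+1$ only when two iterations are already enough. For sampled scenarios, counting cells gives (4.1).

### 5.1 Future work and extensions

Neither count uses the relative sizes of the weights $g_s$, although the stopping test concerns only a weighted average of the errors. It would be interesting to know whether this averaging explains the small iteration counts in the result tables of [4], none of which exceeds twelve.
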